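# When BREAD Stalls: Small Learning Rates Defeat Every Anchor Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

BREAD trains a small model by starting its rollouts at anchors along an expert trace. We ask whether such a curriculum can use up its length budget before it reaches the beginning of the problem. On the random walk task introduced with BREAD, it can, and the learning rate decides whether it does. Let the goal be at distance $K$, with $T$ evenly spaced anchors and a length cap $L$. Once $L$ is polynomially smaller than $K^2/T^{4/3}$, GRPO with a small learning rate needs $\exp(K^{\Omega(1)})$ rollouts under every adaptive rule for choosing anchors. With a large learning rate, BREAD finishes in $T$ updates already at $L=\tilde O(K+K^2/T^2)$, which is optimal up to logarithms. Both results hold for sampled gradients in a low-noise regime.

## 1 Introduction

Outcome rewards teach nothing until some rollout succeeds. BREAD, due to Zhang et al. [1], obtains successes by revealing a prefix of an expert solution and letting the student finish it. The prefix shrinks as the student improves, so the problem is learned from back to front.

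Zhang et al. analyze this idea on a navigation task. A random walk must travel a distance $K$ in at most $L$ steps, and the expert does so in $T$ jumps that the student cannot imitate. They show that supervised fine-tuning followed by GRPO [2] needs $L$ close to $K^2$, while a variant of BREAD that memorizes successful traces needs only $L=O(K^2/T)$.

A gradient learner faces a further difficulty. All subtasks share one length budget, and a binary reward gives no signal once rollouts reliably meet the cap. A student may therefore solve the last half of the problem in almost exactly $L$ steps. Every later anchor then always succeeds, every earlier anchor always fails, and no hint is useful. Does training actually reach this state, and can a better anchor search avoid it?

**Contributions:**

- **A lower bound for every curriculum.** Small-step training stalls when $L\ll K^2/T^{4/3}$, however anchors are selected and groups are filtered (Theorem 1). This holds even when each subtask alone is easy for the untrained student. The bound gives an explicit trade-off with the learning rate.
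- **Large steps remove the stall.** With a large learning rate, BREAD succeeds at a nearly optimal cap (Theorem 2). The task, expert, reward and algorithm are unchanged, so the learning rate alone separates polynomial from stretched-exponential cost.

Section 2 gives the model and results. Sections 3 and 4 cover earlier work and limitations. The proofs are in the appendix.

## 2 Method under Study: Anchored GRPO

The states are the integers $i\le K$, and $2\le K\le L$. The expert supplies anchors $0=x_0<\dots<x_T=K$. From $i<K$ the student steps right with probability $\pi_i=1/(1+e^{-\theta_i})$ and left otherwise. Initially $\theta=0$.

Let $\tau$ be the hitting time of $K$. A rollout lasts $\min(\tau,L)$ steps and earns reward $\mathbf 1\{\tau\le L\}$. Write $p_\theta(x)=\mathbb P_x(\tau\le L)$. The cap counts only the student's steps, as in the language model experiments of [1].

A round of **anchored GRPO with rate at most $\eta$** has three parts.

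1. **Anchor choice:** Pick an anchor $x<K$ by any rule that depends on the history.
2. **Rollouts:** Sample $G\ge2$ rollouts $o_1,\dots,o_G$ from $x$. Let $k$ of them succeed.
3. **Policy update:** Pick $\eta'\in[0,\eta]$ from the history and $k$. If $0<k<G$, set
$$\theta\leftarrow\theta+\frac{\eta'}G\sum_{j=1}^G\hat A_j\,\omega(|o_j|)\,\nabla\log\pi_\theta(o_j),\qquad \hat A_j=\frac{\mathbf 1\{o_j\text{ succeeds}\}-k/G}{\sqrt{k(G-k)}/G}.$$

With $\omega(t)=L/t$, this is one on-policy gradient step of size $\eta'L$ on the objective of [1], without the KL term. With $\omega\equiv1$, length normalization is removed, as in [3]. Our results cover both choices. Taking $\eta'=0$ discards a group, so BREAD's binary search is a special case.

### 2.1 Why a Curriculum Can Stall

**A heuristic for the exponent:** A walk with uniform drift $\mu$ covers distance $K$ in about $K/\mu$ steps, with variance about $K/\mu^3$. Small steps stop improving it near $\mu=K/L$. The unused budget is then about one standard deviation, $L^{3/2}/K$. An untrained gap of length $r=K/T$ takes about $r^2$ steps. So progress should end when $r^2\gg L^{3/2}/K$, that is, when $L\ll K^2/T^{4/3}$.

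**What the proof must handle:** The learned drift is not uniform, and a clever schedule might exploit slow regions or rare failures to keep training. We show that both are limited resources, because training on them destroys them.

### 2.2 Formal Results for the Random Walk Model

**Theorem 1 (Failure of small steps).** *There is an absolute constant $C_0$ with the following property. Suppose all gaps $x_{j+1}-x_j$ are at least $r$, that $G\ge\eta^2L^{16}$, and that $N\ge1$ satisfies*
$$\frac{Kr}{L^{3/2}\,(\eta+1/r)}\ \ge\ \big(C_0\log(NL)\big)^{30}.\tag{1}$$
*Run any anchored GRPO with rate at most $\eta$. With probability at least $1-1/L$, every policy produced within the first $N$ rollouts has $p_\theta(0)\le1/(NL)$.*

For equal gaps, learning in polynomial time therefore requires, up to logarithms,
$$T\ \gtrsim\ \min\Big\{\big(K^2/L\big)^{3/4},\ \ K^2/\big(\eta L^{3/2}\big)\Big\}.$$
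The condition on $G$ controls sampling noise. It allows every group size when $\eta\le L^{-8}$.

The positive result uses the anchor search described in Section 2 of [1], which accepts a group when its success rate lies in a preset range.

**Algorithm: BREAD with a success window.** Fix $\gamma=1/300$ and repeat the following.

- Sample a group from $x_0$. Stop if its success rate exceeds $1-\gamma$. Update with rate $\eta$ if the success rate lies in $[\gamma,1-\gamma]$.
- Otherwise bisect the indices between $0$ and $T$. Move right after a success rate below $\gamma$, and left after one above $1-\gamma$. Update with rate $\eta$ on the first group inside the window. If the endpoints become adjacent first, make no update.

**Theorem 2 (Success of large steps).** *There is an absolute constant $C_*$ with the following property. Suppose $C_*K\le L\le K^2$, all gaps are at most $\sqrt{L/(C_*\log L)}$, $G\ge L^{11}$, and*
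$$C_*K^2L^{-3/2}\sqrt{\log L}\ \le\ \eta\ \le\ L.$$
*With probability at least $1-1/L$, the algorithm stops after at most $T$ updates and $G(T+1)(2+\log_2T)$ rollouts, with $p_\theta(0)\ge0.99$.*

**Corollary 3 (Separation).** *Fix $1/4<a<1$ and $\max(1,2a)<b<(2+4a)/3$. Let the gaps be $\Theta(K^a)$, let $L=\Theta(K^b)$ and $G=L^{18}$, and let $K$ be large. With high probability, BREAD with $\eta=L$ succeeds within polynomially many rollouts. Every anchored GRPO with $\eta\le K^{-a}$ needs $\exp(K^{\Omega(1)})$ rollouts.*

Indeed, the hypotheses of Theorem 2 hold for $\eta=L$, and for $\eta\le K^{-a}$ the left side of (1) is $\Omega(K^{1+2a-3b/2})$.

For equal gaps $r$, the cap in Theorem 2 is optimal up to logarithms. We need $L\ge K$, and before the first update each rollout succeeds with probability at most $e^{-r^2/2L}$.

At a linear cap $L=\Theta(K)$, the guarantee in [1] needs $\Theta(K)$ anchors. Theorem 2 needs $\Theta(\sqrt{K\log K})$ anchors, with $\eta=\Theta(\sqrt{K\log K})$. With those same anchors, Theorem 1 rules out $\eta\le K^{-\delta}$ for every fixed $\delta>0$.

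## 3 Related Work

**Curricula along a demonstration.** Moving the start state backward from the goal goes back at least to [4, 5, 6]. The closest analyses are [1] and Backplay [6]. The first replays stored suffixes, and the second merges learned states into the goal. Neither follows a gradient learner as it spends a shared budget. Bu et al. [7] prove benefits of curricula for transformers. Huang et al. [8] show that large jumps in difficulty cause plateaus. In our setting the subtasks can be identical, and training itself creates the jump.

**Length caps.** Tzannetos et al. [9] analyze a curriculum that tightens the budget. Zavidnyi et al. [10] observe that language models trained under a fixed cap adapt their response lengths to it. Theorem 1 concerns a different cost of the cap, which is that it can block the next stage of a curriculum.

**Step sizes.** Li et al. [11] construct an MDP on which softmax policy gradient takes exponential time. Our instance is the existing task of [1], and our bound allows adaptive start states. Large steps are also known to accelerate logistic regression [12].

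**Random walk tools.** We use electrical network formulas and the Carne–Varopoulos bound [13]. Unimodality of one-dimensional passage times is due to Rösler and Keilson [14]. We include a short discrete-time proof based on [15].

## 4 Discussion and Limitations

A reverse curriculum needs each stage to leave room for the next. A binary reward does not ask for that room, and a large step supplies it by overshooting.

The results concern a tabular student, plain gradient steps and low noise. They do not cover Adam, KL penalties or shared parameters. We have not optimized the powers of $L$ in the group size or the exponent 30. We prove no converse to Theorem 1 for small rates, and a range of learning rates between the two theorems remains open.

---

Appendix A collects tools. Appendices B and C prove Theorems 1 and 2. Throughout, $c$ and $C$ denote positive absolute constants.

## A Supporting Lemmas

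### A.1 Random Walk Facts

We run the walk $X$ until $\tau$, even past the cap, and kill it there. Put $\theta(a,b)=\sum_{a<i<b}\theta_i$. The walk is reversible, with conductance $\kappa_i$ on the edge $\{i,i+1\}$, where $\kappa_i/\kappa_{i-1}=e^{\theta_i}$. For $\theta\ge0$ the following facts are standard.

**(W1)** By coupling, $\tau$ decreases stochastically in $\theta$ and in the starting point, and $X$ dominates a simple random walk. So $X$ reaches distance $y$ to the left of its start within $t$ steps with probability at most $e^{-y^2/2t}$. The passage times $\tau_i$ from $i$ to $i+1$ are independent, and $\mathbb P(\tau_i>t)\le C/\sqrt t$.

**(W2)** From any start, the number of visits to $i$ is dominated by a geometric variable with mean $V_i$, where $1\le V_i\le2\sum_{i<b\le K}e^{-\theta(i,b)}$.

**(W3)** For $y\le i\le K$, the probability of hitting $y$ from $i$ is
$$\varphi_y(i)=\sum_{n=i}^{K-1}\kappa_n^{-1}\Big/\sum_{n=y}^{K-1}\kappa_n^{-1}.$$
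If $0\le i<K$, this is at most $Ke^{-\theta(y,i+1)}$.

**(W4)** Given $x$, let $\tau^+$ count the steps along edges inside $[x,K]$. For $x\le i<K$, we have $\mathbb E_i\tau^+-\mathbb E_{i+1}\tau^+=2\sum_{a=x}^ie^{-\theta(a,i+1)}-1$. Hence
$$\mathbb E_x\tau^+=2\sum_{x\le a<b\le K}e^{-\theta(a,b)}-(K-x).$$

**(W5)** For a nearest-neighbor chain with reversible measure $\mu$, the Carne–Varopoulos bound is $P^t(x,y)\le2\sqrt{\mu_y/\mu_x}\,e^{-(y-x)^2/2t}$. Extend $\theta$ by zero and remove the killing. A union bound gives
$$\mathbb P_x(\tau\le t)\le2t\exp\big(\|\theta\|_1/2-(K-x)^2/2t\big).$$

### A.2 The Mean Update

Fix an anchor $x<K$ and write $p=p_\theta(x)$, $q=1-p$ and $g=\nabla p$. Define
$$\xi_t=\mathbf 1\{X_{t+1}>X_t\}-\pi_{X_t},\qquad \delta_t(i)=\mathbb P_{i+1}(\tau<L-t)-\mathbb P_{i-1}(\tau<L-t)\in[0,1].$$
The score $S=\nabla\log\pi_\theta(o)$ has coordinates $S_i=\sum_{t<\tau\wedge L}\mathbf 1\{X_t=i\}\xi_t$. The Doob decomposition of the reward gives
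$$\mathbf 1\{\tau\le L\}-p=\sum_{t<\tau\wedge L}\delta_t(X_t)\xi_t,\qquad g_i=\sum_{t<L}\mathbb P_x(X_t=i)\,\pi_i(1-\pi_i)\,\delta_t(i).\tag{2}$$
Taking variances and using $\delta^2\le\delta$ shows that $\sum_ig_i\ge pq$. Set
$$v=\mathbb E[\omega(\tau)S\mid\tau\le L]-\mathbb E[S\mid\tau>L].$$

**Lemma 4.** *For every $\theta$,*
$$0\le\frac{g_i}{pq}\le v_i\le\frac{L^2e^{-\theta_i}\,\mathbb P_x(\text{visit }i,\ \tau\le L)}{pq}.$$
*Changing $\theta$ by at most $1/L$ in each coordinate changes $p$ and $q$ by a factor of at most $e$, and each $v_i$ by a factor of at most $e^3$.*

*Proof.* Write $\omega(\tau)\mathbf 1\{\tau\le L\}=\sum_{n\le L}\lambda_n\mathbf 1\{\tau\le n\}$, where $\lambda_n\ge0$, $\lambda_L=1$ and $\sum\lambda_n\le L$. Then
$$v=g/q+\sum_n\lambda_n\nabla\mathbb P_x(\tau\le n)/p.$$
By (2) with cap $n$, coordinate $i$ of each gradient lies between $0$ and $Le^{-\theta_i}\mathbb P_x(\text{visit }i,\tau\le L)$. This gives the bounds.

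Next, $\delta_t(i)=\mathbb P(\tau'<L-t\le\tau'+\tau'')$, where $\tau'$ and $\tau''$ are independent passage times from $i+1$ to $K$ and from $i-1$ to $i+1$. So each gradient coordinate is a sum of products of at most $L+1$ transition probabilities. The same holds for $p$ and $q$ with $L$ factors. Each factor changes by at most $e^{1/L}$. ∎

Given the history and $k$, the update is $\alpha$ times the difference between the averages of $\omega S$ over successes and over failures. Here $\alpha=\eta'\sqrt{k(G-k)}/G\le\eta/2$. The conditional mean is $\alpha v$. Since $\|\omega S\|_2\le L$, the total conditional variance is at most
$$\alpha^2L^2\Big(\frac1k+\frac1{G-k}\Big)=\frac{\eta'^2L^2}{G}\le\frac{2\alpha\eta L^2}{\sqrt G}.\tag{3}$$
Write $\theta=\bar\theta+M$, where $\bar\theta$ sums the conditional means. Then $\bar\theta$ is coordinatewise nondecreasing and $M$ is a martingale.

### A.3 Slow Intervals Receive Gradient

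**Lemma 5.** *There is a constant $w_0$ with the following property. Let $\theta\ge0$ and $[a,a+w]\subset[x,K]$, with $w\ge w_0$ and $\theta(a,a+w)\le1$. For every $s\ge w^2$,*
$$\sum_{a<i<a+w}g_i\ \ge\ \frac{cw^3}{s}\,\min\big\{\mathbb P_x(L-s\le\tau\le L),\ \mathbb P_x(L<\tau\le L+s)\big\}.$$

*Proof.* **A convolution formula.** Let $i\ge x$. Let $\tau'$ be a passage time from $i$ to $K$, and let $E$ be the independent duration of a left excursion from $i$. Then $\pi_i\delta_t(i)=\mathbb P(\tau'\le L-t<\tau'+E)$.

Split (2) at the first visit to $i$. The time of that visit plus $\tau'$ has the law of $\tau$, so
$$g_i=\sum_{n\ge0}\mathbb P_x(\tau=L-n)\,h_i(n),$$
where
$$h_i(n)=\sum_{t\le n}\mathbb P_i(X_t=i)(1-\pi_i)\,\mathbb P(E>n-t)=\mathbb P_i\big(\min(X_n,X_{n+1})<i\big).$$

**A bound on $h_i$.** Take $i$ in the middle third of the interval. Set $\theta$ to zero outside $(a,a+w)$ and remove the killing. This does not affect the walk before it exits $(a,a+w)$.

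Define $\psi(i)=0$ and $\psi(j+1)-\psi(j)=\kappa_i/\kappa_j\in[1/e,e]$. The martingale $Y_t=\psi(X_t)$ has mean zero, $ct\le\mathbb EY_t^2\le Ct$ and $\mathbb EY_t^4\le Ct^2$. Hölder's inequality gives $\mathbb E|Y_t|\ge c\sqrt t$, and Cauchy–Schwarz then gives $\mathbb P(Y_t<0)\ge c$ for $t\ge1$.

By Kolmogorov's inequality, the walk exits by time $t$ with probability at most $Ct/w^2$. Thus $h_i(n)\ge c$ for $n\le t_*:=c'w^2$, where $c'\le1$ is a small constant and $w_0$ is large enough that $t_*\ge2$. It follows that
$$\sum_{a<i<a+w}g_i\ge cw\,\mathbb P_x(L-t_*\le\tau\le L).\tag{4}$$

**Unimodality.** Split $\tau=\Lambda+B$ at the last visit to $x$. The two parts are independent. We have $\mathbb P(\Lambda=t)\propto\mathbb P_x(X_t=x)$, which is nonincreasing along even $t$ by the spectral theorem.

Let $Q$ be the transition matrix restricted to $(x,K)$. Cramer's rule for the corner entry of $(I-zQ)^{-1}$ gives $\mathbb Ez^B\propto z^{K-x}/\det(I-zQ)$. The spectrum of $Q$ is real and symmetric about zero. So $(B-K+x)/2$ is a sum of independent geometric variables, and its law is log-concave. The convolution of a log-concave law on $\mathbb Z$ with a unimodal one is unimodal [15]. Hence $\tau$ is unimodal on its parity class.

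The window $[L-t_*,L]$ contains at least $t_*/3$ points of that class. By unimodality, on at least one side of the window no atom exceeds the smallest atom inside it. The minimum in the lemma is therefore at most $(1+3s/t_*)\,\mathbb P_x(L-t_*\le\tau\le L)$. Combine this with (4). ∎

## B Proof of Theorem 1

Put
$$\ell=C_0\log(NL),\quad\varepsilon=(NL)^{-2},\quad\rho=r/\ell^{10},\quad\bar\eta=\eta+1/\rho,\quad H=K^2/L.$$
Since $r\le K\le L$, condition (1) implies
$$\bar\eta\le\ell^{-10}K\rho/L^{3/2},\qquad K\bar\eta\le\ell^{-20}\rho^3,\qquad \ell^{20}\le H\le L,\qquad\eta\le\sqrt L.\tag{5}$$
For the second bound, note that the first gives $\rho^2\ge\ell^{10}L^{3/2}/K\ge\ell^{10}K^2/L^{3/2}$.

A quantity is *negligible* if it is at most $(NL)^Ce^{-\ell}$. No other constant depends on $C_0$, which is chosen last. So $\ell$ and $L$ are large, and negligible quantities are much smaller than $\varepsilon$.

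An *admissible path* starts at $\theta^0=0$ and takes at most $N$ steps. Each step uses an anchor with $pq\ge\varepsilon$ and a weight $\alpha\in(0,\eta]$. It raises each $\theta_i$ by an amount between $e^{-3}\alpha v_i$ and $e^3\alpha v_i$.

**Proposition 6.** *Along every admissible path, $p_\theta(0)$ is negligible.*

We prove this in B.1–B.4 and transfer it to the sampled algorithm in B.5.

### B.1 Concentration

For $u$ supported on $[0,K)$, put $\|u\|_V^2=\sum u_i^2V_i$ and $Z_t=\sum_{n<t\wedge\tau}u_{X_n}\xi_n$. By (W2), site $i$ has more than $2\ell V_i$ visits with probability at most $e^{-\ell}$. The Azuma–Hoeffding supermartingale then gives $\sup_t|Z_t|\le\ell\|u\|_V$ outside a negligible event.

Suppose $pq\ge\varepsilon$. Since $\langle u,g\rangle=-\mathbb E[Z_L;\tau>L]$ and $|Z_L|\le L\|u\|_V$,
$$\langle u,g\rangle\le C\ell q\|u\|_V.\tag{6}$$
If also $\mathbb P(\tau<t_0)$ is negligible for some $t_0\le L$, then
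$$\langle u,v\rangle\le C\ell\,(L/t_0)\,\|u\|_V,\qquad\|v\|_1\le CL\sqrt{\ell/t_0}.\tag{7}$$
For the last bound, take $u\equiv1$ on all sites. Then $|Z_t|\le\sqrt{\ell t}$ for all $t\le L$ outside a negligible event.

Fix an anchor $x$. Call $[a,b]\subset[x,K]$ *flat* if $a<b$ and $\theta(a,b)\le\ell$. Let $d_i\ge1$ be the greatest length of a flat interval containing $i$. Define
$$\sigma^2=\sum_{i=x}^Kd_i^3,\qquad m=\mathbb E_x\tau^+.$$
These quantities are nonincreasing in $\theta$. Considering a longest flat interval shows that $\max d_i\le\sqrt\sigma$. Non-flat intervals contribute negligibly to the sums in (W2) and (W4). Hence $\sum_{b>i}e^{-\theta(i,b)}\le2d_i$ and $V_i\le4d_i$.

From any $z\in[x,K)$ we have $\tau^+-\mathbb E_z\tau^+=Z_\tau$, with $u_i=\mathbb E_{i+1}\tau^+-\mathbb E_{i-1}\tau^+$ on $(x,K)$ and $u_i=0$ elsewhere. By (W4), $|u_i|\le Cd_i$. So, outside a negligible event,
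$$|\tau^+-\mathbb E_z\tau^+|\le C\ell\sigma.\tag{8}$$

Fix a large constant $C_1$. Let $D$ be the least power of two that is at least $C_1\ell\max(\sqrt\sigma,\rho)$, and let $s=C_1\ell D^2$. Thus $s\asymp\ell^3\max(\sigma,\rho^2)$.

The walk *escapes* if it hits $x-D$. If it does not, then $\tau-\tau^+$ is at most the number of visits to $(x-D,x]$, where $V_i\le3D$. That number is at most $6\ell D^2\le s/2$ outside a negligible event. Therefore
$$\mathbb P_x(\tau<m-s)\quad\text{and}\quad\mathbb P_x(\tau>m+s,\ \text{no escape})\quad\text{are negligible.}\tag{9}$$

Call a step at $x$ an *escape step* if $\mathbb P_x(\text{escape},\ \tau>L)\ge q/2$, and a *bulk step* otherwise. By (9), a bulk step satisfies
$$|m-L|\le s,\qquad\mathbb P_x(L-2s\le\tau\le L)\ge p/2,\qquad\mathbb P_x(L<\tau\le L+2s)\ge q/3.\tag{10}$$

### B.2 Escape Steps Have Little Total Weight

**Lemma 7.** *The escape steps with given values of $x$ and $D$ have total weight at most $C\ell\bar\eta$.*

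*Proof.* Consider one such step, and let $y\in[x-D,x-D/2]$. Conductances are nondecreasing, so (W3) gives $\varphi_y(x)\le4d_x/D\le1/8$ and
$$\varphi_y(i-1)-\varphi_y(i+1)\le\begin{cases}2/(i-y),&y<i\le x,\\ 4e^{-\theta(x,i)}/D,&x<i<K.\end{cases}$$
Pair the martingale $\varphi_y(X_t)$, stopped at $y$ or $K$, with (2). This gives
$$3q/8\le\operatorname{Cov}\big(\mathbf 1\{\text{hit }y\},\mathbf 1\{\tau>L\}\big)\le\sum_{y<i<K}\big(\varphi_y(i-1)-\varphi_y(i+1)\big)g_i.$$
By (6), the terms with $i>x$ total at most $C\ell q\sqrt\sigma/D$. This is at most $q/8$ when $C_1$ is large. Averaging over $y$, with $\sum_{y<i}1/(i-y)\le C\ell$, yields
$$\sum_{x-D<i\le x}g_i\ge cDq/\ell.$$
By Lemma 4, the step raises $\theta(x-D,x+1)$ by at least $c\alpha D/\ell$.

Before the step, escape has probability at least $\varepsilon/2$. So (W3) forces $\theta(x-D,x+1)\le\ell$. All such steps but the last therefore have total weight at most $C\ell^2/D\le C\ell/\rho$. The last has weight at most $\eta$. ∎

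### B.3 The Task Stays Unsolved Until a Trap

Define
$$\Gamma=\sum_{i=x}^K\min\Big(1,\ \frac{\bar\eta\,d_i^3}{\max(\sigma,\rho^2)}\Big).$$
A *trap* is a bulk step with $\Gamma<\rho$. If $\sigma>\rho^2$, then $d_i^3\le\sigma^{3/2}$ gives $\Gamma\ge\min(\sqrt\sigma,\bar\eta\sigma)\ge\rho$. So every trap has $\sigma\le\rho^2$.

**Lemma 8.** *For $1\le Y\le2K$, the non-trap steps at anchors $x\ge K-Y$ have total weight at most $C\ell^7Y\bar\eta/\rho$.*

*Proof.* There are at most $Y/r$ such anchors and $C\ell$ values of $D$, so Lemma 7 handles the escape steps. For the bulk steps, use the potential
$$\Psi=\sum_{[a,a+w]}w\,\min\big(2,\theta(a,a+w)\big).$$
The sum runs over dyadic blocks inside $[K-Y,K]$, meaning that $w$ is a power of two dividing $a$. The potential is nondecreasing and at most $C\ell Y$. Call a block *slow* if $\theta(a,a+w)\le1$.

Consider a bulk step at $x$. By (10) and Lemmas 4 and 5, each slow block in $[x,K]$ of length $w\ge w_0$ adds at least $w\min(1,c\alpha w^3/s)$ to $\Psi$.

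The set $U_w=\{i:d_i\ge8\ell w\}$ is covered by flat intervals of length at least $8\ell w$. Some disjoint subfamily covers at least half of it. Each flat interval contains at most $\ell$ blocks of length $w$ that are not slow. So the slow blocks of length $w$ have total length at least $c|U_w|$.

Assign each $i$ with $d_i\ge16\ell w_0$ to the largest power of two $w\le d_i/8\ell$. Since $s\le C\ell^3\max(\sigma,\rho^2)$ and $\alpha\le\bar\eta$, the gain in $\Psi$ is at least
$$\frac{c\alpha}{\ell^6\bar\eta}\sum_{i:\,d_i\ge16\ell w_0}\min\Big(1,\frac{\bar\eta\,d_i^3}{\max(\sigma,\rho^2)}\Big).$$
By (5), the omitted terms of $\Gamma$ total at most $CK\bar\eta\ell^3/\rho^2\le\rho/2$. So a non-trap bulk step gains at least $c\alpha\rho/(\ell^6\bar\eta)$. Comparing with $\Psi\le C\ell Y$ proves the lemma. ∎

We claim that $\|\theta\|_1\le H/2$ as long as no trap step has been taken. Assume this holds before each step so far. For a step at $x$, (W5) shows that $\mathbb P_x(\tau\le t_0)$ is negligible when $t_0=L(K-x)^2/K^2$. Then (7) gives
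$$\|v\|_1\le C\sqrt{\ell L}\,\frac K{K-x}.$$
Group the steps by the dyadic size of $K-x$. Lemma 8 and (5) give
$$\|\theta\|_1\le C\ell^{8.5}\sqrt L\,K\bar\eta/\rho\le C\ell^{-1.5}H\le H/2,$$
which proves the claim by induction.

By (W5), $p_\theta(0)\le2Le^{-H/4}$ is negligible throughout this period. If there is no trap, Proposition 6 follows. Otherwise the first trap is at an anchor $x>0$.

### B.4 A Trap Is Permanent

Let the first trap be the step from $\theta^{n_0}$, at anchor $x$. In this subsection, flatness, $d_i$, $\Gamma$, $D$ and $s$ refer to that step, while $m=\mathbb E_x\tau^+$ follows the current policy. We have $d_i\le\rho$ and $s\asymp\ell^3\rho^2$. Since $\sigma$ can only decrease, later steps at $x$ have the same $D$ and $s$.

The first step of the path has $\varepsilon\le p\le e^{-r^2/2L}$. Hence $r^2\le2\ell L$, and so $3s\le L/2$. We will show that every policy on the path satisfies
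$$\mathbb P_x(\tau<L-3s)\ \text{is negligible}.\tag{11}$$
It holds at time $n_0$ by (9) and (10), and at earlier times by (W1). The following two steps give an induction whose bounds do not depend on the time $n$.

**Step 1: if (11) holds through time $n$, then every anchor left of $x$ has negligible success probability through time $n$.**

By induction on time, all earlier steps used anchors at or right of $x$. Put $y=x-\lceil r/2\rceil$, and note that $r^2/s\ge c\ell^{17}$.

A successful rollout from such an anchor that visits a site $i<y$ must travel from $x$ to $y$, return to $x$, and then reach $K$. Either the first leg takes at most $3s$ steps, or the last takes fewer than $L-3s$. Both events have negligible probability, by (W1) and (11). Summing Lemma 4 over the steps gives $\theta_i\le1/L$ for all $i<y$.

Now start at an anchor $z\le x-r$. Comparison with simple random walk shows that $y$ is reached within $3s$ steps with probability at most $e\cdot e^{-(r/3)^2/6s}$. Otherwise, success requires crossing from $x$ to $K$ in fewer than $L-3s$ steps. So $p_\theta(z)$ is negligible.

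**Step 2: if (11) holds through time $n\ge n_0$, then it holds at time $n+1$.**

By (9), it suffices to prove $m(\theta^{n+1})\ge L-2s$. By Step 1, the steps from $\theta^{n_0},\dots,\theta^n$ use anchors $z\ge x$.

If $z>x$, then $z-x>\rho$, so $[x,z]$ is not flat. By (W3) and (8), outside a negligible event the walk from $z$ avoids $x$ and $|\tau-\mathbb E_z\tau^+|\le s$. Since $q\ge\varepsilon$, this forces $m\ge\mathbb E_z\tau^+\ge L-s$. Together with (10) and (11), this shows two things about these steps.

- Each has negligible $\mathbb P_z(\tau<L/2)$, so (7) applies with $t_0=L/2$.
- Each one taken while $m<L-s$ is an escape step at $x$.

Let $\theta'$ be the last of $\theta^{n_0},\dots,\theta^{n+1}$ with $m\ge L-s$, and put $\Delta=\theta^{n+1}-\theta'\ge0$. By Lemma 7, the steps making up $\Delta$ have total weight at most $\eta+C\ell\bar\eta$. By (W4),
$$m(\theta')-m(\theta^{n+1})\le1+2\sum_{[a,b]\text{ flat}}\min\big(1,\Delta(a,b)\big).\tag{12}$$

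Put $d_*=\sqrt{\rho/\bar\eta}\le\rho$. Call $i$ *wide* if $d_i>d_*$, and *narrow* otherwise. Let $\Gamma_i=\min(1,\bar\eta d_i^3/\rho^2)$. Wide sites satisfy $d_i\le\rho\Gamma_i$, and narrow sites satisfy $d_i^5\le\rho^3\Gamma_i/\bar\eta^2$. Since $\sum\Gamma_i=\Gamma<\rho$,
$$\sum_{\text{wide}}d_i\le\rho^2,\qquad\sum_{\text{narrow}}d_i^5\le\rho^4/\bar\eta^2.$$

Each $i$ is an endpoint of at most $2d_i$ flat intervals. So the intervals with a wide endpoint contribute at most $C\rho^2$ to (12).

A flat interval with narrow endpoints has length at most $d_*$. All its sites are narrow, because any longer interval meeting it contains one of its endpoints. Each $i$ is interior to at most $d_i^2$ flat intervals. By (7) and $V_i\le4d_i$, these intervals contribute at most
$$2\sum_{\text{narrow }i<K}d_i^2\Delta_i\le C\ell\bar\eta\cdot\ell\Big(\sum_{\text{narrow}}d_i^5\Big)^{1/2}\le C\ell^2\rho^2.$$
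Thus (12) is at most $s$, which completes Step 2.

Since $x>0$, Step 1 applied to the anchor $0$ proves Proposition 6. ∎

### B.5 Sampling Noise

Stop the algorithm just before it processes a group with $0<k<G$ at an anchor where $pq<\varepsilon$ under $\bar\theta$. Also stop just after $\|M\|_2$ first exceeds $1/L$. By Lemma 4, the stopped sequence $\bar\theta$ is an admissible path. The first kind of stop has probability at most $2eN\varepsilon$.

Since $\|v\|_1\ge1$, the total weight is at most $\|\bar\theta\|_1$. By Lemma 4, only the $L$ sites in $[K-L,K)$ have nonzero $\bar\theta_i$. One step adds at most $\eta L$ to a coordinate, and all increments made after it reaches $\ell$ have a negligible sum. So the total weight is at most $L(\ell+\eta L+1)\le3L^{5/2}$.

By (3) and Doob's inequality, the second kind of stop has probability at most
$$L^2\cdot6\eta L^{9/2}/\sqrt G\le6L^{-3/2}.$$
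Hence neither stop occurs with probability at least $1-1/L$. In that case Proposition 6 gives $p_\theta(0)\le e\,p_{\bar\theta}(0)\le1/(NL)$ throughout. ∎

## C Proof of Theorem 2

The constant $C_*$ is chosen last. Consider the first $T+1$ iterations. By Hoeffding's inequality, (3) and Doob's inequality, the following hold together with probability at least $1-1/L$:

- every observed success rate is within $\gamma/2$ of $p_\theta$;
- $\|M\|_2\le L^{-2}$ throughout.

Work on this event, and compute all probabilities below under $\bar\theta$. Observed rates are then within $2\gamma/3$ of $p$. So each update has $p,q\ge\gamma/3$ and $\alpha\ge\gamma\eta$.

**Effect of one update.** If $p(y)\ge\gamma/3$, then $\mathbb P_y(\tau>CL)\le\gamma/6$. To see this, make repeated attempts of $L$ steps, each from a position at or right of $y$. Each succeeds with probability at least $\gamma/3$. After a failure, the coupled simple random walk is back at or above its start within $tL$ more steps, except with probability $C/\sqrt t$. A constant number of attempts and a constant $t$ suffice.

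Apply Lemma 5 with $s=CL$, and then Lemma 4. For $[a,a+w]\subset[y,K]$ with $w_0\le w\le\sqrt L$, we obtain:
$$\text{if }\bar\theta(a,a+w)\le1,\text{ an update at }y\text{ raises it by at least }c_2\eta w^3/L.\tag{13}$$

**An invariant.** Let $y_1,y_2,\dots$ be the anchors of the updates, and put $y_0=K$. Let $R=\lceil C_2\sqrt{L\log L}\rceil$ with $C_2$ large. We claim that after $n$ updates:

- (a) $0<y_{j-1}-y_j\le R$ for $1\le j\le n$;
- (b) $\mathbb P_{y_n}(\tau>L/2)\le\gamma/4$;
- (c) $p(z)<\gamma/3$ for every anchor $z<y_n-R$.

Statements (a) and (b) are trivial for $n=0$. Statements (b) and (c) at $n$ imply (a) at $n+1$. So it remains to deduce (b) and (c) from (a).

For (c), Lemma 4 and (W1) give $\bar\theta_i\le CL^4e^{-R^2/8L}\le1/L$ for $i<y_n-R/2$. Comparison with simple random walk then gives $p(z)\le e\cdot e^{-R^2/8L}$.

For (b), put $w_k=\lceil w_0+(L/c_2k\eta)^{1/3}\rceil$. Since $\eta\ge C_*/\sqrt L$, the ratio $w_1/\sqrt L$ is small when $C_*$ is large. For $y_n\le a<K$, statement (a) shows that at least $k(a)=1+\lfloor(a-y_n)/R\rfloor$ updates used anchors at or left of $a$. By (13), every interval of length $w_{k(a)}$ in $[a,K]$ has interior sum of $\bar\theta$ at least $1$. Hence $\sum_{b>a}e^{-\bar\theta(a,b)}\le2w_{k(a)}$, and (W4) gives
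$$\mathbb E_{y_n}\tau^+\le4\sum_{a=y_n}^{K-1}w_{k(a)}\le CK+CK^{2/3}(LR/\eta)^{1/3}.$$
By (W2), the expected number of left excursions from $y_n$ is at most $4w_1$. By (W1), each has mean length at most $C\sqrt L$ after truncation at $L$. For large $C_*$, therefore,
$$\mathbb E_{y_n}\min(\tau,L)\le CK+CK^{2/3}(LR/\eta)^{1/3}+Cw_1\sqrt L\le\gamma L/8.$$
Markov's inequality gives (b).

**Every search finds an anchor.** Suppose a search ends without an update. Then adjacent anchors $z<z'$ satisfy $p(z)\le2\gamma$ and $p(z')\ge1-2\gamma$. By (c), $z'\ge y_n-R$. Put $t=\lfloor c_3L/\log L\rfloor$ with $c_3$ small, and let $P=\mathbb P_{z'}(\tau\le L-t)$. We show that $P\ge1/64$.

If $z'\ge y_n$, this follows from (b). Otherwise $\tau$ is the sum of the $\tau_i$ over $z'\le i<y_n$ and an independent passage time from $y_n$. Let $\nu$ count those $\tau_i$ that exceed $t$. By (W1), the other $\tau_i$ have total mean at most $CR\sqrt t\le L/40$. So (b) and Markov's inequality give
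$$1/2\le P+\mathbb P(\tau\le L,\ \nu\ge1).$$

Let $\nu_i$ be the same count without index $i$. Using independence and $\mathbb P(\tau_i=1)\ge1/2$,
$$\mathbb P(\tau\le L,\nu\ge1)\le\sum_i\mathbb P(\tau_i>t)\,\mathbb E\frac{\mathbf 1\{\tau-\tau_i<L-t\}}{1+\nu_i}\le2(\mathbb E\nu)\,\mathbb E\frac{\mathbf 1\{\tau\le L-t\}}{1+\nu}.$$
Also,
$$\mathbb E(1+\nu)^{-2}\le2\int_0^1(1-u)\,\mathbb Eu^\nu\,du\le2\int_0^1(1-u)e^{-(1-u)\mathbb E\nu}\,du\le\frac2{(\mathbb E\nu)^2}.$$
Cauchy–Schwarz now gives $1/2\le P+2\sqrt{2P}\le4\sqrt P$, so $P\ge1/64$.

By (W1) and the bound on the gaps, the walk from $z$ reaches $z'$ within $t$ steps with probability at least $1/2$. Hence $p(z)\ge1/128>2\gamma$, a contradiction.

Each iteration therefore either stops or updates at a new anchor. So the algorithm stops by iteration $T+1$, having used at most $2+\log_2T$ groups per iteration. At that point $p_\theta(0)\ge1-3\gamma/2\ge0.99$. ∎
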